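# Decentralized Signed-Vote Pursuit: Joint Sparsity Pattern Recovery Whenever $\delta_{K+1}<1$, with a Constant Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the recovery of a common support of size $K$ by a sensor network whose nodes have different fixed dictionaries with $N$ columns and independent random coefficients. The guarantee of Li, Wimalajeewa and Varshney for decentralized and collaborative subspace pursuit (DCSP) assumes $\delta_{3K}\le 0.206$, $N\ge K^2$ and at least $9.21K^2$ nodes in every neighborhood. We introduce decentralized signed-vote pursuit (DSVP), in which a node can vote against an index as well as for it. For a class of coefficient distributions that includes the Gaussian, we prove that: 1) DSVP recovers the support in polynomial time whenever $\delta_{K+1}\le\delta<1$; 2) the required number of nodes is independent of $K$ and $N$, on any connected graph; and 3) each link carries $O(K)$ indices in total. Neither the order $K+1$ nor the constant $1$ can be improved. A generalized algorithm recovers the support from noisy measurements with $O(\log K)$ nodes, which is the optimal order when $N$ is proportional to $K$.

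## I. INTRODUCTION

Compressive sensing reconstructs a sparse vector from few linear measurements. When several sensors observe vectors with a common support, they can help one another to find it, provided that the exchange fits within their bandwidth.

Consider $Q$ nodes, of which the $q$-th observes

$$\mathbf y_q=\mathbf A_q\mathbf x_q+\mathbf w_q. \tag{1}$$

The real $M\times N$ dictionary $\mathbf A_q$ is deterministic and known only at node $q$. All the vectors $\mathbf x_q$ have the same unknown support $T$, with $|T|=K<N$. The noise vectors $\mathbf w_q\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent of each other and of the signals. The level $\sigma$ is known, and $\sigma=0$ in our main theorem. The coefficients are

$$\mathbf x_q(i)=s_i\,\xi_{q,i},\qquad i\in T, \tag{2}$$

where the unknown amplitudes $s_i$ lie in a known interval $[\rho,1]$ with $\rho>0$. The $\xi_{q,i}$ are independent copies of a variable $\xi$ with mean zero, variance one, finite fourth moment, no atoms and unbounded support. This covers the independent Gaussian coefficients used in the experiments of [1].

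Li, Wimalajeewa and Varshney [1] combined subspace pursuit (SP) [2] with majority voting on lists of $K$ indices. Their noise-free convergence result for DCSP requires the restricted isometry constant to satisfy $\delta_{3K}\le0.206$. It also requires $N\ge K^2$ and neighborhoods of size at least

$$9.21\Big(\frac1K-\frac{K-1}{N-K}\Big)^{-2}\ge 9.21K^2.$$

They estimate the overhead at $O(K^2)$ indices per link. Their analysis leaves the coefficient distribution unspecified and postulates instead that selected indices are uniformly distributed inside and outside $T$. We replace this postulate by (2).

Under their isometry condition, a single node can already recover $T$. SP succeeds when $\delta_{3K}<0.4859$ [3], and basis pursuit succeeds when $\delta_{2K}<1/\sqrt2$, which is sharp for that method [4]. Other guarantees for index exchange with deterministic dictionaries also assume small isometry constants [5] or coherence below $1/(2K-1)$ [6].

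More is known for centralized processing. Thresholding and mixed-norm minimization succeed with $O(\log N)$ random signals [7]-[9]. The guarantee for thresholding applies to unit-norm columns with $\delta_{K+1}<\rho$. The guarantee for mixed norms requires $\|\mathbf A(T)^\dagger\mathbf a_j\|_2<1$ for $j\notin T$, on average over the nodes, and this does not follow from $\delta_{K+1}<1$. Rank-aware methods reach $\delta_{K+1}<1$ with a common dictionary and $K$ signals [10][11]. Covariance matching was developed in [12] and analyzed for random dictionaries in [13][14]. The guarantees in [15] cover deterministic dictionaries, but concern the global optimum of a nonconvex likelihood.

In this paper we show that, for every fixed $\delta<1$, the condition $\delta_{K+1}\le\delta$ suffices with a *constant* number of nodes and $O(K)$ indices per link. We know of no published polynomial-time guarantee with a constant number of signals under this condition, even for centralized processing. The result concerns a new algorithm. Section V shows that the initial majority vote, on which the analysis of [1] rests, cannot be made reliable with a constant number of nodes.

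Two qualifications apply. Our constants are explicit but very large, so the result describes scaling and does not predict the behavior of small networks. Also, without noise, one node could find $T$ by exhaustive search, so the benefit of collaboration is computational. With noise, collaboration is necessary regardless of computation (Section V).

The algorithm uses several known ideas: covariance matching [12], nonnegativity as a regularizer [13][16], averaged stochastic gradient descent [17], quantized updates passed from node to node [18], unbiased rounding [19], and $\ell_1$ minimization with a partly known support [20]. The new steps are Propositions 1 and 2. The first places almost all of $T$ in a pool of $O(K)$ indices. The second is a stability inequality that lets a constant number of nodes separate most of the true indices in the pool from the false ones.

Section II describes DSVP, and Section III proves its convergence and bounds its overhead. Section IV treats noise. Section V gives lower bounds, and Section VI concludes.

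*Notations*: $\mathbf A(S)$ and $\mathbf x(S)$ consist of the columns and entries indexed by $S$, and $S_c$ is the complement of $S$. The $j$-th column of $\mathbf A$ is $\mathbf a_j$. The matrix $\tilde{\mathbf A}$ has columns $\tilde{\mathbf a}_j=\mathbf a_j/\|\mathbf a_j\|_2$. We write $\dagger$ for the pseudoinverse, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The set $\operatorname{max\_ind}(\mathbf c,m)$ indexes $m$ entries of largest magnitude, with ties broken arbitrarily. The root mean square of those entries is a norm, denoted by $\|\mathbf c\|_{[m]}$. The subscript $q$ is dropped when a single node is discussed.

## II. ALGORITHM DESCRIPTION

Let the network be any connected undirected graph. A message, called the token, follows a depth-first tour of a spanning tree. A node processes the token on its first visit and only relays it afterwards.

DSVP has two integer parameters $J$ and $L$. First, $J$ nodes each nominate $K$ indices, forming a pool $P$. Then $L^2$ further nodes update a tally $\mathbf v\in\{0,\dots,L\}^P$, in which $\mathbf v(j)/L$ estimates the variance of coefficient $j$. Each of these nodes computes

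$$\mathbf g(j)=(\mathbf a_j^\top\mathbf y)^2-\sigma^2\|\mathbf a_j\|_2^2-\sum_{i\in P}(\mathbf a_j^\top\mathbf a_i)^2\,\frac{\mathbf v(i)}{L},\qquad j\in P. \tag{3}$$

Thus an index gains votes if its squared correlation exceeds what the tally predicts, and loses votes otherwise. The integer vote $\hat{\mathbf g}(j)$ is $\lfloor\mathbf g(j)\rfloor+1$ with probability $\mathbf g(j)-\lfloor\mathbf g(j)\rfloor$, and is $\lfloor\mathbf g(j)\rfloor$ otherwise.

The tallies produce an approximate support $S$. The last node corrects it by solving the linear program

$$\min_{\mathbf z}\ \|\mathbf z(S_c)\|_1\quad\text{subject to}\quad\mathbf A\mathbf z=\mathbf y. \tag{4}$$

---

**Algorithm 1 The DSVP algorithm**

Input: $K,J,L,\sigma$ at all nodes, and $\mathbf y_q,\mathbf A_q$ at node $q$.

Initialization:

0) The first node solves (4) with $S=\varnothing$. If the solution has at most $K$ nonzero entries, go to Output. Otherwise this node starts Step 1.

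1) Set $P=\varnothing$. Each of $J$ successive nodes adds $\Omega_q=\operatorname{max\_ind}(\tilde{\mathbf A}_q^\top\mathbf y_q,K)$ to $P$.

2) Set $\mathbf v=\bar{\mathbf v}=\mathbf 0$ on $P$.

Iteration: for $l=1,\dots,L^2$, at the next unused node

3) Add $\mathbf v$ to $\bar{\mathbf v}$. Compute $\hat{\mathbf g}$ from (3). Replace $\mathbf v$ by $\mathbf v+\hat{\mathbf g}$, clipped entrywise to $[0,L]$.

Termination: at the last of these nodes

4) Let $S=\operatorname{max\_ind}(\bar{\mathbf v},K)\subseteq P$.

5) Solve (4). If the solution has at most $K$ nonzero entries, go to Output. Otherwise return to Step 1 with unused nodes, or declare failure if too few remain.

Output: The support of the accepted solution, sent to all nodes along the tree.

---

## III. PERFORMANCE ANALYSIS OF DSVP

***Definition 1*** The restricted isometry constant $\delta_k(\mathbf A)$ is the smallest $d\ge0$ such that $(1-d)\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le(1+d)\|\mathbf z\|_2^2$ for all $\mathbf z$ with at most $k$ nonzero entries.

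In Sections III and IV we assume that $\delta_{K+1}(\mathbf A_q)\le\delta<1$ for all $q$, and we put $\alpha=1-\delta$. Hence every dictionary satisfies

$$\alpha\|\mathbf z\|_2^2\le\|\mathbf A\mathbf z\|_2^2\le2\|\mathbf z\|_2^2\quad\text{for all $(K+1)$-sparse }\mathbf z. \tag{5}$$

Let $\lambda=\alpha^2$. If all columns have unit norm and $K\ge2$, we may take $\lambda=1/4$ instead. Define

$$p=\tfrac12\Pr\big(|\xi|>12/(\lambda\rho)\big)>0,\qquad\kappa=\max\{3,E\xi^4\}.$$

For an accuracy $\varepsilon\in(0,1)$, set

$$\zeta=\alpha^2\rho^4\varepsilon^2,\qquad J=\Big\lceil\frac2p\ln\frac{16}{p\zeta}\Big\rceil,\qquad L=\Big\lceil\frac{200\kappa J^4}{\zeta}\Big\rceil. \tag{6}$$

***Theorem 1*** Assume (2), $\sigma=0$ and $\delta_{K+1}(\mathbf A_q)\le\delta<1$ for all $q$. Choose $J,L$ by (6) with $\varepsilon=\alpha^2/200$, and let $Q_0=J+L^2$. On any connected network:

1) All nodes obtain $T$ with probability at least $1-4^{-\lfloor Q/Q_0\rfloor}$. The probability of outputting an incorrect support is zero.

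2) Each tree link carries $O(K\log N)$ bits in total, that is, $O(K)$ indices. No other link is used.

3) Each node performs $O(MN+MK^2)$ arithmetic operations and solves at most one linear program.

The number $Q_0$ and the implied constants depend only on $\delta$, $\rho$ and the law of $\xi$.

In particular, $4Q_0$ nodes give success probability above $0.99$, for all $K<N$. For Gaussian coefficients, (6) gives $Q_0\le\exp(C\alpha^{-4}\rho^{-2})$ with an absolute constant $C$. For unit-norm columns and $K\ge2$, the value of $p$ does not depend on $\delta$. Then $Q_0=O(\alpha^{-12}\ln^8(2/\alpha))$ for fixed $\rho$ and $\xi$, which is polynomial in $1/(1-\delta)$.

### *A. Convergence of DSVP*

We analyze the pool, the set $S$ and the linear program in turn. The first two steps allow noise, since they are used again in Section IV. We start with two elementary facts.

***Lemma 1*** (a) If $\mathbf z$ has at most $K+\alpha K/8$ nonzero entries, then $\|\mathbf A\mathbf z\|_2^2\ge(\alpha/5)\|\mathbf z\|_2^2$.

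(b) If the entries of $\mathbf c\in\mathbb R^N$ are centered Gaussian variables of variance at most $v$, possibly dependent, then $E\|\mathbf c\|_{[m]}^2\le4v\ln(eN/m)$.

***Proof:*** (a) Write $\mathbf z=\mathbf z'+\mathbf z''$, where $\mathbf z'$ keeps the $K$ entries of largest magnitude. Each squared entry of $\mathbf z''$ is at most $\|\mathbf z'\|_2^2/K$, so $\|\mathbf z''\|_2^2\le(\alpha/8)\|\mathbf z'\|_2^2$. By (5),

$$\|\mathbf A\mathbf z\|_2\ge\sqrt\alpha\|\mathbf z'\|_2-\sqrt2\|\mathbf z''\|_2\ge\tfrac12\sqrt\alpha\|\mathbf z'\|_2.$$

The claim follows from $\|\mathbf z'\|_2^2\ge\frac89\|\mathbf z\|_2^2$.

(b) Assume $v>0$. By convexity, $\exp(\|\mathbf c\|_{[m]}^2/4v)\le m^{-1}\sum_{j=1}^N\exp(\mathbf c(j)^2/4v)$. The right side has mean at most $\sqrt2N/m$. Apply Jensen's inequality. ■

*1) The reliability of the pool at the initialization phase*

When $\delta$ is close to one, a false index can be nominated more often than a true one. We need only that each true index is nominated with probability bounded away from zero.

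***Proposition 1*** If $\sigma^2\ln(eN/K)\le1$, then $\Pr(i\in\Omega_q)\ge p$ for all $i\in T$ and all $q$. Consequently, $E|T\setminus P|\le Ke^{-pJ}$.

***Proof:*** Take $(\mu,\theta)=(\alpha,\delta)$ in general, and $(\mu,\theta)=(1,1/\sqrt2)$ in the unit-norm case. In both cases $\|\mathbf a_j\|_2^2\ge\mu$ and $(1-\theta)\mu\ge\lambda$. We first check that, for every $K$-set $\Lambda$ not containing $i$,

$$\frac1K\sum_{j\in\Lambda}(\tilde{\mathbf a}_j^\top\tilde{\mathbf a}_i)^2\le\theta^2. \tag{7}$$

Put $c=|\tilde{\mathbf a}_j^\top\tilde{\mathbf a}_i|$. The vectors $\tilde{\mathbf a}_i\pm\tilde{\mathbf a}_j$ are images under $\mathbf A$ of 2-sparse vectors of equal norm. Therefore $(1+c)/(1-c)\le(1+\delta)/(1-\delta)$, which gives $c\le\delta$. In the unit-norm case, $\mathbf A(\Lambda)^\top\mathbf a_i$ is part of a column of $\mathbf G-\mathbf I$, where $\mathbf G$ is the Gram matrix on $\Lambda\cup\{i\}$. The left side of (7) is then at most $\delta^2/K\le1/2$. This proves (7).

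Write $\mathbf y=\mathbf x(i)\mathbf a_i+\mathbf y'$ and $\mathbf y'=\mathbf y''+\mathbf w$. The variable

$$Z=|\tilde{\mathbf a}_i^\top\mathbf y'|+\|\tilde{\mathbf A}^\top\mathbf y'\|_{[K]}$$

is independent of $\mathbf x(i)$. By (5) and Lemma 1(b),

$$E(\tilde{\mathbf a}_i^\top\mathbf y')^2\le2+\sigma^2\le3,\qquad E\|\tilde{\mathbf A}^\top\mathbf y''\|_{[K]}^2\le\frac{2E\|\mathbf y''\|_2^2}{\mu K}\le\frac4\mu,\qquad E\|\tilde{\mathbf A}^\top\mathbf w\|_{[K]}^2\le4.$$

Hence $EZ\le6/\sqrt\mu$, and $Z\le12/\sqrt\mu$ with probability at least $1/2$.

If $i\notin\Omega_q$, then $|\tilde{\mathbf a}_i^\top\mathbf y|$ is at most the root mean square of $\tilde{\mathbf a}_j^\top\mathbf y$ over $j\in\Omega_q$. By (7),

$$\|\mathbf a_i\|_2|\mathbf x(i)|-|\tilde{\mathbf a}_i^\top\mathbf y'|\le\theta\|\mathbf a_i\|_2|\mathbf x(i)|+\|\tilde{\mathbf A}^\top\mathbf y'\|_{[K]},$$

so $(1-\theta)\sqrt\mu\,\rho|\xi_{q,i}|\le Z$. This is impossible when $Z\le12/\sqrt\mu$ and $|\xi_{q,i}|>12/(\lambda\rho)$. These two events are independent, so $\Pr(i\in\Omega_q)\ge p$. Independence across nodes gives $\Pr(i\notin P)\le e^{-pJ}$. ■

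*2) The reliability of $S$ after the signed votes*

The pool may have many more than $K+1$ elements, and $\mathbf A(P)$ need not have full column rank. The next inequality holds nevertheless, because a variance estimate outside $T$ can err in only one direction.

***Proposition 2*** Let $W\supseteq T$. If $\mathbf h$ is supported on $W$ and $\mathbf h(j)\ge0$ for $j\notin T$, then

$$\|\mathbf h\|_1^2\le\frac{|W|}{\alpha^2}\,\big\|\mathbf A\operatorname{diag}(\mathbf h)\mathbf A^\top\big\|_F^2. \tag{8}$$

***Proof:*** Let $\mathbf B=\mathbf A(T)^\dagger$, so that $\|\mathbf B\|^2\le1/\alpha$. Let $\boldsymbol\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $\mathbf A(T)$ within the range of $\mathbf A(W)$. Define

$$\mathbf Y=\alpha^{-1}\boldsymbol\Pi+\mathbf B^\top\operatorname{diag}(\operatorname{sign}\mathbf h(T))\,\mathbf B.$$

For $i\in T$ we have $\mathbf a_i^\top\mathbf Y\mathbf a_i=\operatorname{sign}\mathbf h(i)$. For $j\in W\setminus T$, the vector $\boldsymbol\Pi\mathbf a_j=\mathbf a_j-\mathbf A(T)\mathbf B\mathbf a_j$ is a combination of $K+1$ columns. Thus (5) gives $\|\boldsymbol\Pi\mathbf a_j\|_2^2\ge\alpha(1+\|\mathbf B\mathbf a_j\|_2^2)$, and

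$$\mathbf a_j^\top\mathbf Y\mathbf a_j\ge1+\|\mathbf B\mathbf a_j\|_2^2-\|\mathbf B\mathbf a_j\|_2^2=1.$$

It follows that

$$\|\mathbf h\|_1\le\sum_{j\in W}\mathbf h(j)\,\mathbf a_j^\top\mathbf Y\mathbf a_j\le\|\mathbf Y\|_F\,\|\mathbf A\operatorname{diag}(\mathbf h)\mathbf A^\top\|_F.$$

The two terms of $\mathbf Y$ are orthogonal because $\mathbf B\boldsymbol\Pi=\mathbf 0$. Hence $\|\mathbf Y\|_F^2\le(|W|-K)/\alpha^2+K/\alpha^2$, which proves (8). ■

***Proposition 3*** If $\sigma^2\ln(eN/K)\le1$ and $J,L$ are given by (6), then one execution of Steps 1-4 satisfies $E|T\setminus S|^2\le\varepsilon^2K^2$.

***Proof:*** Condition on $P$, which is independent of the data of the voting nodes, and put $U=T\setminus P$. Define three vectors in $\mathbb R^N$:

- $\boldsymbol\gamma^*$ has entries $s_i^2$ on $T$ and zero elsewhere.
- $\boldsymbol\gamma^\circ$ agrees with $\boldsymbol\gamma^*$ on $P$ and is zero elsewhere.
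- $\boldsymbol\gamma_l$ is $\mathbf v/L$ at the start of iteration $l$, extended by zero.

With $\mathbf A$ the dictionary used at iteration $l$, consider the convex function

$$f_l(\boldsymbol\gamma)=\tfrac12\|\mathbf A\operatorname{diag}(\boldsymbol\gamma-\boldsymbol\gamma^*)\mathbf A^\top\|_F^2.$$

By (5), $f_l(\boldsymbol\gamma^\circ)\le\frac12\|\mathbf A(U)\|^4|U|\le2|U|$. Each iteration uses a new node, and

$$E(\mathbf a_j^\top\mathbf y)^2=\sum_{i\in T}(\mathbf a_j^\top\mathbf a_i)^2s_i^2+\sigma^2\|\mathbf a_j\|_2^2.$$

Since the rounding is unbiased, the mean of $\hat{\mathbf g}(j)$ given the past is $-\partial_jf_l(\boldsymbol\gamma_l)$ for $j\in P$.

We next bound the second moment of the votes. The variable $\mathbf a_j^\top\mathbf y$ is a sum of independent centered terms and has variance at most $4+2\sigma^2\le6$. Expanding its fourth power gives $E(\mathbf a_j^\top\mathbf y)^4\le36\kappa$. Since $P$ is a union of $J$ sets of size $K$, we have $\|\mathbf A(P)\|^2\le2J$. The total amount subtracted in (3) therefore lies between $0$ and $2+4J\le6J$. Rounding adds variance at most $1/4$. Hence

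$$E\|\hat{\mathbf g}\|_2^2\le JK\big(36\kappa+36J^2+\tfrac14\big)\le49\kappa J^3K.$$

Clipping does not increase the distance to $\boldsymbol\gamma^\circ$. By convexity of $f_l$,

$$E\|\boldsymbol\gamma_{l+1}-\boldsymbol\gamma^\circ\|_2^2\le E\|\boldsymbol\gamma_l-\boldsymbol\gamma^\circ\|_2^2-\frac2L\big(Ef_l(\boldsymbol\gamma_l)-f_l(\boldsymbol\gamma^\circ)\big)+\frac{49\kappa J^3K}{L^2}.$$

Summing over $l$ and using $\|\boldsymbol\gamma_1-\boldsymbol\gamma^\circ\|_2^2\le K$, we obtain

$$\frac1{L^2}\sum_{l=1}^{L^2}Ef_l(\boldsymbol\gamma_l)\le2|U|+\frac{25\kappa J^3K}{L}. \tag{9}$$

Apply Proposition 2 with $\mathbf h=\boldsymbol\gamma_l-\boldsymbol\gamma^*$ and $W=P\cup T$. Since $|W|\le2JK$, it gives $\|\boldsymbol\gamma_l-\boldsymbol\gamma^*\|_1^2\le4JKf_l(\boldsymbol\gamma_l)/\alpha^2$. Let $\bar{\boldsymbol\gamma}=\bar{\mathbf v}/L^3$ be the average of $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_{L^2}$. Use convexity and (9), and then average over $P$ by Proposition 1. This yields

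$$E\|\bar{\boldsymbol\gamma}-\boldsymbol\gamma^*\|_1^2\le\frac{K^2}{\alpha^2}\Big(8Je^{-pJ}+\frac{100\kappa J^4}{L}\Big)\le\rho^4\varepsilon^2K^2. \tag{10}$$

For the last step, note that $Je^{-pJ/2}\le1/p$, so (6) makes each term in parentheses at most $\zeta/2$.

Finally, pair the elements of $T\setminus S$ with those of $S\setminus T$. For each pair $(i,j)$ we have $\bar{\boldsymbol\gamma}(j)\ge\bar{\boldsymbol\gamma}(i)$, and so $|\bar{\boldsymbol\gamma}(i)-s_i^2|+\bar{\boldsymbol\gamma}(j)\ge\rho^2$. Thus $\rho^2|T\setminus S|\le\|\bar{\boldsymbol\gamma}-\boldsymbol\gamma^*\|_1$, and (10) gives the claim. ■

*3) Exact recovery at the termination phase*

The next statement is deterministic, so the last node can reuse its data. The proof is the block argument of [21], combined with Lemma 1(a).

***Proposition 4*** Let $\mathbf y=\mathbf A\mathbf x$ with $\mathbf x$ supported on $T$. If $|S|=K$ and $|T\setminus S|\le\alpha^2K/100$, then $\mathbf x$ is the unique solution of (4).

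***Proof:*** Put $U=T\setminus S$ and $u=|U|$. If $u=0$, every minimizer is supported on $S$ and equals $\mathbf x$ by (5).

Otherwise, let $\mathbf x+\mathbf h$ be a minimizer and put $V=(S\cup U)_c$. Then $\mathbf A\mathbf h=\mathbf 0$, and optimality gives

$$\|\mathbf h(V)\|_1\le\|\mathbf h(U)\|_1\le\sqrt u\,\|\mathbf h(U)\|_2. \tag{11}$$

Let $b=\lfloor10u/\alpha\rfloor+1$, so that $u+b\le12u/\alpha\le\alpha K/8$. Split $V$ into blocks $V_1,V_2,\dots$ of size $b$, in decreasing order of $|\mathbf h(j)|$, with the last block possibly shorter. Let $\mathbf h'$ be the restriction of $\mathbf h$ to $S\cup U\cup V_1$. By Lemma 1(a), (5) and (11),

$$\sqrt{\alpha/5}\,\|\mathbf h'\|_2\le\|\mathbf A\mathbf h'\|_2\le\sqrt2\sum_{k\ge2}\|\mathbf h(V_k)\|_2\le\sqrt{2/b}\,\|\mathbf h(V)\|_1\le\sqrt{2u/b}\,\|\mathbf h'\|_2.$$

Since $2u/b<\alpha/5$, we get $\mathbf h'=\mathbf 0$. Then (11) gives $\mathbf h=\mathbf 0$. ■

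***Proof of Theorem 1, part 1:*** Let $\Lambda\ne T$ with $|\Lambda|\le K$, and pick $i\in T\setminus\Lambda$. By (5), $\mathbf a_i$ is outside the range of $\mathbf A(\Lambda)$. Given the other coefficients, at most one value of $\mathbf x(i)$ puts $\mathbf y$ in that range, and this value has probability zero. There are finitely many nodes and sets $\Lambda$. Almost surely, therefore, every accepted solution has support $T$.

Divide the nodes, in order of first visit, into $\lfloor Q/Q_0\rfloor$ groups of size $Q_0$, ignoring any remainder. Imagine that every group runs Steps 1-5. These runs are independent. By Proposition 3 and Markov's inequality, each satisfies $|T\setminus S|\le2\varepsilon K=\alpha^2K/100$ with probability at least $3/4$. In that case it accepts, by Proposition 4. DSVP declares failure only if none of these runs accepts. ■

DSVP also covers the whole isometry range of [1] without assumption (2). If $\delta_{3K}\le0.206$, then $\delta_{2K}<1/\sqrt2$. Basis pursuit then recovers every $K$-sparse vector [4], and Step 0 returns $T$.

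### *B. Communication overhead of DSVP*

The token holds at most $JK$ indices, at most $2JK$ integers in $[0,L^3]$, and a step counter bounded by $Q_0$. A depth-first tour crosses each tree link at most twice, and the output crosses it once. The number of bits on a link is therefore at most

$$(2J+1)K\lceil\log_2N\rceil+4JK\lceil\log_2(L^3+1)\rceil+2\lceil\log_2(Q_0+1)\rceil. \tag{12}$$

This is a constant multiple of the cost of sending one list of $K$ indices.

A nomination takes $O(MN)$ operations, and a signed vote takes $O(MJ^2K^2)$. Linear programs are solved only by the first node and by the last node of each group. This proves parts 2 and 3 of Theorem 1. ■

Table 1 compares the noise-free guarantees.

Table 1 Sufficient conditions and costs, with $\delta$, $c$, $\rho$ and the coefficient law fixed.

| Method | Condition on dictionaries | Number of nodes | Overhead per link |
|---|---|---|---|
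| DCSP [1] | $\delta_{3K}\le0.206$, $N\ge K^2$ | at least $9.21K^2$ per neighborhood | $O(K^2)$ indices |
| Basis pursuit [4] | $\delta_{2K}<1/\sqrt2$ | $1$ | $K$ indices |
| Mixed norm [8][9] | $\lVert\mathbf A(T)^\dagger\mathbf a_j\rVert_2\le c<1$ | $O(\log N)$ | centralized |
| Rank-aware [10][11] | common dictionary, $\delta_{K+1}<1$ | $K$ | centralized |
| DSVP | $\delta_{K+1}\le\delta<1$ | $O(1)$ | $O(K)$ indices |

## IV. GENERALIZED DSVP ALGORITHM FOR NOISY MEASUREMENTS

With noise, a single node cannot detect its smallest coefficients. Generalized DSVP (GDSVP) therefore replaces the linear program by the two steps of an SP iteration [2], expansion and pruning. Each is decided by a majority of unused nodes.

Since $\xi$ has no atoms, there is $\tau\in(0,1]$ with $\sup_z\Pr(|\xi-z|\le\tau)\le1/8$. Put

$$\nu=10^{-4}\alpha^3\rho^2\tau^2,\qquad m=\lfloor\alpha K/16\rfloor,\qquad n=\lceil8\ln(600K)\rceil.$$

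---

**Algorithm 2 The GDSVP algorithm**

1) Obtain $S$ from Steps 1-4 of Algorithm 1, with $\varepsilon=\nu/15$ in (6). If $m=0$, output $S$ and stop.

2) Each of $n$ unused nodes computes the residual $\mathbf r=\mathbf y-\mathbf A(S)\mathbf A(S)^\dagger\mathbf y$ and votes for $\operatorname{max\_ind}(\mathbf A^\top\mathbf r,m)$. Form $S'$ by adding to $S$ all indices with more than $n/2$ votes.

3) Each of $n$ further nodes computes $\mathbf z=\mathbf A(S')^\dagger\mathbf y$ and votes for all $j\in S'$ with $|\mathbf z(j)|>\rho\tau$.

Output: The indices with more than $n/2$ votes in Step 3, sent to all nodes.

---

***Theorem 2*** Assume (2), $\delta_{K+1}(\mathbf A_q)\le\delta<1$ for all $q$, and $\sigma^2\ln(eN/K)\le\nu$. On a connected network with at least $J+L^2+2n=O(\log 2K)$ nodes, GDSVP recovers $T$ with probability at least $0.99$. Each node contributes votes on $O(K)$ indices, and each link carries $O(K\log2K)$ indices.

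When $M$ is of order $K\ln(eN/K)$, this allows the noise energy to be a constant fraction of the signal energy.

***Proof:*** Put $U=T\setminus S$. By Proposition 3, $|U|\le\nu K$ except with probability $1/225$. Condition on such an $S$. If $m=0$, then $\nu K<1$ and $S=T$. Otherwise $K/m\le32/\alpha$.

Consider a node in Step 2, and let $\mathbf c=\mathbf A^\top\mathbf r$. We have $\mathbf r=\boldsymbol\Pi(\mathbf A(U)\mathbf x(U)+\mathbf w)$, where now $\boldsymbol\Pi=\mathbf I-\mathbf A(S)\mathbf A(S)^\dagger$. Bound the signal part by (5) and the noise part by Lemma 1(b). Since $\ln(eN/m)\le(K/m)\ln(eN/K)$, we obtain

$$E\|\mathbf c\|_{[m]}^2\le\frac{8|U|}m+16\sigma^2\ln\frac{eN}m\le\frac{768\nu}\alpha\le\frac{(\alpha\rho\tau)^2}8.$$

Thus $\|\mathbf c\|_{[m]}\le\alpha\rho\tau$ with probability at least $7/8$.

For $i\in U$, the entry $\mathbf c(i)$ is $\|\boldsymbol\Pi\mathbf a_i\|_2^2\,s_i\xi_{q,i}$ plus an independent term, and $\|\boldsymbol\Pi\mathbf a_i\|_2^2\ge\alpha$ by (5). Hence $|\mathbf c(i)|>\alpha\rho\tau$ with probability at least $7/8$. The node therefore votes for $i$ with probability at least $3/4$. By Hoeffding's inequality, $T\subseteq S'$ except with probability $Ke^{-n/8}$. Exactly $nm$ votes are cast, so $|S'|\le K+2m\le K+\alpha K/8$.

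Now condition on an $S'$ that contains $T$. By Lemma 1(a), each entry $\mathbf z(j)$ in Step 3 is $\mathbf x(j)$ plus an independent centered Gaussian error of variance at most $5\sigma^2/\alpha$. A true index receives a vote with probability at least $7/8$. A false index receives one with probability at most $5\sigma^2/(\alpha\rho^2\tau^2)\le1/8$. By Hoeffding's inequality, all majorities are correct except with probability $2Ke^{-n/8}$.

The total failure probability is at most $1/225+3Ke^{-n/8}<0.01$. In Steps 2 and 3, the token carries $O(n)$ lists of at most $2K$ indices, which gives the communication bound. ■

## V. LOWER BOUNDS

### *A. The isometry condition is optimal*

***Proposition 5*** For every $K$ there is a dictionary with $\delta_K<1$ and $\delta_{K+1}=1$ for which two different supports give identically distributed measurements. This holds for every $Q$, with standard Gaussian coefficients and no noise.

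***Proof:*** Choose a $K\times K$ orthogonal matrix $\mathbf O$ with all minors nonzero. Almost every rotation has this property, since each minor is an analytic function on the connected rotation group and is nonzero at some signed permutation matrix. Let $\mathbf A_q=[\mathbf I\ \ \mathbf O]$ for all $q$.

Any $K$ columns are linearly independent. Their Gram matrix has the form $\begin{bmatrix}\mathbf I&\mathbf C\\\mathbf C^\top&\mathbf I\end{bmatrix}$, so its spectrum is positive and symmetric about $1$. Thus $\delta_K<1$. Any $K+1$ columns are dependent and $\|\mathbf A_q\|^2=2$, so $\delta_{K+1}=1$. Both $\{1,\dots,K\}$ and $\{K+1,\dots,2K\}$ give independent measurements $\mathbf y_q\sim\mathcal N(0,\mathbf I)$. ■

### *B. The initial majority vote of DCSP needs a growing neighborhood*

Proposition 1 of [1] concludes that a given true index receives more initial votes than a given false index with probability at least $0.99$.

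***Proposition 6*** For every $K\ge2$ there are dictionaries with $\delta_{3K}=0.2$ and $N\ge K^2$ for which this conclusion requires a neighborhood of at least $0.198K$ nodes. The coefficients are standard Gaussian and there is no noise.

***Proof:*** Give every node the same block-diagonal dictionary. The first block has columns $\mathbf e_1,\dots,\mathbf e_K$ and $0.2\mathbf e_1+\sqrt{0.96}\,\mathbf e_{K+1}$. The second is any matrix with $\delta_{3K}\le0.2$ and sufficiently many columns. Let $T=\{1,\dots,K\}$.

A node omits the false index $K+1$ from its $K$ largest correlations only if $|\mathbf x(1)|\le5X$, where $X=\min_{2\le i\le K}|\mathbf x(i)|$. The distribution function $F$ of $|\xi|$ is concave on $[0,\infty)$, so this event has probability $EF(5X)\le5EF(X)=5/K$. A true index can outvote index $K+1$ only if some node omits the latter. With $g$ nodes, this has probability at most $5g/K$. ■

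### *C. The logarithm is necessary with noise*

***Proposition 7*** Let $\sigma>0$, and let the dictionaries satisfy (5). Any estimator, even a centralized one, that recovers every $T$ with probability at least $0.99$ needs

$$Q\ge\sigma^2\big(0.99\ln(N-K+1)-\ln2\big).$$

***Proof:*** Take all $s_i=1$ and $T=\{1,\dots,K-1,j\}$, with $j$ uniform on $\{K,\dots,N\}$. Reveal the first $K-1$ coefficients at every node. Each observation then reduces to $\xi\mathbf a_j+\mathbf w$. By convexity, its Kullback-Leibler divergence from pure noise is at most $E\xi^2\|\mathbf a_j\|_2^2/(2\sigma^2)\le1/\sigma^2$. The mutual information between $j$ and the data is therefore at most $Q/\sigma^2$. Fano's inequality gives the claim. ■

When $N/K>1$ is fixed, Theorem 2 permits a constant $\sigma>0$. Proposition 7 then shows that its number of nodes has the optimal order.

## VI. CONCLUSION

Under the coefficient model (2), signed votes extend decentralized support recovery from $\delta_{3K}\le0.206$ to the optimal condition $\delta_{K+1}<1$. For fixed $\delta$, they also remove the assumption $N\ge K^2$, replace neighborhoods of order $K^2$ by a constant number of connected nodes, and need only $O(K)$ indices per link. With noise, $O(\log K)$ nodes suffice and are in general necessary. It remains open to obtain practical constants, to remove the dependence on the amplitude ratio $\rho$, and to treat bounded coefficient distributions.
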